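# The Price of Committing to a Unit in Loss Network Systems with Advanced Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider revenue management in a loss system with $C$ identical units and advanced reservation. The usual analysis lets a request in if fewer than $C$ reservations overlap at each point of its interval, which presumes that units can be allocated later. We ask what is lost if the unit must be named at booking. We study an overloaded high-volume regime with bounded integer reservation times, in which the most profitable classes book ahead and the marginal class includes walk-ins. Service times are either bounded integers that also occur among these walk-ins, or have densities bounded above and below on a common interval $[1,v]$. With late allocation, the optimal regret against the knapsack linear program is $\Theta(1)$. With commitment, it is $O(\sqrt{\log C})$ for integer service times and $O(C^{1/4})$ for continuous ones. Both bounds are tight when the reservation times have a gap that no stay bridges and all marginal customers book on its near side. Under an overlap condition the regret is again $\Theta(1)$.

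## 1 Introduction

In this paper, we study the loss system with advanced reservation of Levi and Shi (2015). Customers of several classes ask for one of $C$ identical units during a specified interval, possibly in the future. Each request is accepted or lost at once, and the objective is the long-run revenue rate.

Levi and Shi describe feasibility in two ways: some unit is free throughout the requested interval, or the number of reservations stays below $C$ throughout it. Their analysis uses the second rule, which we call *pooled*. The rules agree if accepted customers can be moved between units until their service starts. They differ if the unit is fixed at booking, as when a guest is promised a particular room or a driver a particular shared car. We call such a system *committed*. Its calendars fragment, so it may have spare capacity at every moment of an interval and no unit free for all of it.

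Giving each reservation time its own units reduces a committed system to ordinary Erlang systems and loses $O(\sqrt C)$ per unit time. We ask how much of this loss is unavoidable.

### 1.1 Main results and contributions of this paper

Let $\Delta^{\rm pool}$ and $\Delta^{\rm com}$ be the smallest long-run regrets of pooled and committed policies against the knapsack linear program (LP), when arrival rates grow in proportion to $C$. The LP accepts the *premium* classes fully and one *marginal* class partly. We assume that premium customers book ahead and that some marginal customers walk in (Assumption 1). Service times are *discrete* or *continuous*, as described in the abstract (Assumption 2).

Firstly, we find the worst order of the regret. The system has a *gap* if some premium customers book beyond a certain horizon, while the stays of all other premium and marginal customers end before that horizon.

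**Theorem 1.** *Under Assumptions 1 and 2, as $C\to\infty$:*

*(a) $\Delta^{\rm pool}=\Theta(1)$.*

*(b) With discrete service, $\Delta^{\rm com}=O(\sqrt{\log C})$. If there is a gap, $\Delta^{\rm com}=\Theta(\sqrt{\log C})$.*

*(c) With continuous service, $\Delta^{\rm com}=O(C^{1/4})$. If there is a gap, $\Delta^{\rm com}=\Theta(C^{1/4})$.*

Both rates come from one trade-off. The number of early bookers in service fluctuates like a random walk. To follow it within $w$ units, a policy must pass units from late to early bookers at a rate of order $C/w$. Each transfer leaves a hole in a calendar, which later requests must fill almost exactly. The unavoidable idle time $\varepsilon$ per hole has order $(\log C)/C$ for discrete service and $C^{-1/2}$ for continuous service. The minimum of $w+C\varepsilon/w$ has order $\sqrt{C\varepsilon}$.

Secondly, we show that commitment has a bounded cost when stays are long enough to bridge consecutive reservation times. We call this the *overlap condition*.

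**Theorem 2.** *Under Assumptions 1 and 2 and the overlap condition, $\Delta^{\rm com}=\Theta(1)$. If all marginal customers are walk-ins, and service times are continuous or all equal, then the system either has a gap or satisfies the overlap condition.*

For example, take one premium class that books $d$ periods ahead and one marginal class of walk-ins.

| Service time | Pooled regret | Committed regret |
|---|---|---|
| $S=1$ | $\Theta(1)$ | $\Theta(1)$ if $d=1$, and $\Theta(\sqrt{\log C})$ if $d\ge2$ |
| $S$ uniform on $[1,v]$ | $\Theta(1)$ | $\Theta(1)$ if $d<v$, and $\Theta(C^{1/4})$ if $d\ge v$ |

### 1.2 Relevant Literature

Levi and Radovanović (2010) analyzed LP-based class selection for reusable resources. Levi and Shi (2015) and Chen, Levi and Shi (2017) extended it to pooled advanced reservation, where it has regret $O(C^{1/2+\delta})$ for every $\delta>0$. For overloaded systems with exponential service and no reservations, Xie, Gurvich and Küçükyavuz (2025) proved that the optimal regret is $\Theta(\log C)$. Bray (2026) showed, for two classes, that a short lookahead reduces it to $O(1)$. Theorem 1(a) is the counterpart of Bray's result in our model and serves as a benchmark. These papers do not study the cost of naming units in advance.

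Thompson and Kwortnik (2008) compared locked and pooled restaurant reservations by simulation. The closest theoretical work is the assign-to-seat model of Zhu, Liu, Wang and Wang (2023), who obtain bounded loss for a train with a fixed number of legs. Rusmevichientong, Sumida, Topaloglu and Bai (2023) and Hu and Wu (2025) give approximation guarantees for related models. Adversarial versions go back to Kierstead and Trotter (1981). To our knowledge, the order of the cost of commitment in a large loss system has not been determined before.

Several of our tools are classical. The two-barrier buffer is in the spirit of Miller and Orr (1966), and the cost of following a random path is the subject of truncated variation (Łochowski and Miłoś 2013). Lemma 5 adapts the parking argument of Konheim and Weiss (1966). Lemma 6 uses a downward-drifting random walk, as Levi and Shi do.

### 1.3 Structure of this paper

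Section 2 states the model. Section 3 proves the lower bounds, and Section 4 constructs policies that match them. Section 5 lists open questions. The Appendix contains the remaining proofs.

## 2 Loss Network Systems with Committed Reservation

Class $k\in\{1,\dots,M\}$ arrives as a Poisson process of rate $C\lambda_k$. A customer arriving at $t$ requests $[t+D,t+D+S)$. The pairs $(D,S)$ are independent across customers, with a fixed law on $\{0,\dots,u\}\times[1,v]$ for each class. A *walk-in* has $D=0$. Class $k$ pays $r_k$ per unit of service time, where $r_1>\dots>r_M>0$. Put $\rho_k=\lambda_k\mathbb E S_k>0$ and $\Lambda=C\sum_k\lambda_k$.

Policies start empty, see $(k,D,S)$ on arrival, do not see future arrivals, and may randomize. A pooled policy must keep the number of accepted intervals covering any point at most $C$. A committed policy must assign each accepted customer, on arrival and irrevocably, to a unit that is free throughout the interval.

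**Assumption 1.** For some $m\ge2$, $\sum_{k<m}\rho_k<1<\sum_{k\le m}\rho_k$. The premium classes $k<m$ have $D\ge1$. The marginal class $m$ has $D=0$ with positive probability.

**Assumption 2.** One of the following holds.

- *Discrete service.* Service times are integers, and every value possible for a premium customer is possible for a marginal walk-in.
- *Continuous service.* We have $v>1$ and, given the class and $D$, the service time has a density on $[1,v]$ that is bounded above and away from zero.

The system has a **gap** if there is an integer $d^*$ such that, almost surely, marginal customers have $D+S<d^*$ and premium customers have either $D+S<d^*$ or $D\ge d^*$. The last case must have positive probability.

With continuous service, the **overlap condition** says that consecutive elements of the set formed by $0$ and the premium reservation times differ by less than $v$. With discrete service, it says that for each $s$, consecutive elements of the set formed by $0$ and the reservation times of premium customers with $S=s$ differ by at most $s$.

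The LP maximizes $C\sum_k r_k\rho_k\alpha_k$ subject to $\sum_k\rho_k\alpha_k\le1$ and $0\le\alpha_k\le1$. Its value is $Cr_m+C\sum_{k<m}(r_k-r_m)\rho_k$. The regret $\Delta(\pi)$ is this value minus the lower limit of the expected average revenue of $\pi$. The infima over the two policy classes satisfy $\Delta^{\rm pool}\le\Delta^{\rm com}$.

Throughout, $C$ is large, and $c,K$ are positive constants that depend only on the fixed data and may change from line to line. We set
$$\varepsilon=\frac{\log C}{C}\ \text{ for discrete service},\qquad \varepsilon=C^{-1/2}\ \text{ for continuous service}.$$

Let $I(t)$ be the number of idle units at time $t$. Among arrivals in $[0,T]$, let $R(T)$ count the rejected premium customers and the accepted customers of classes $k>m$. The *waste* of a policy is
$$\mathcal W(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^TI(t)\,dt+R(T)\Big].$$

**Lemma 1.** *Every pooled policy satisfies $c\,\mathcal W(\pi)\le\Delta(\pi)\le K\mathcal W(\pi)$ and $\mathcal W(\pi)\ge c$.*

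## 3 An Asymptotic Lower Bound on the Regret

Fix a committed policy. A booking is *appended* if it lies after all existing bookings on its unit, and *inserted* otherwise. The first step is that insertions cost idle time.

**Lemma 2.** *The expected number of inserted customers that start in $[0,T]$ is at most $K\varepsilon^{-1}\,\mathbb E\int_0^{T+u}I(t)\,dt$.*

A gap forces every efficient policy to insert often.

**Proposition 1.** *If there is a gap, every committed policy has $\mathcal W(\pi)\ge c\sqrt{C\varepsilon}$.*

*Proof.* Call a premium request *early* if $D\ge d^*$. Let $\Gamma(T)$ count the accepted early customers that start in $[0,T]$ and whose immediate predecessor in the final calendar of their unit is not early. That predecessor is of one of four kinds.

1. Its class exceeds $m$. There are at most $R(T)$ of these.
2. It booked after the early customer. It was then inserted, and Lemma 2 applies.
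3. It booked first and has $D+S\le d^*-\varepsilon$. The unit is then idle for at least $\varepsilon$ between the two customers, so there are at most $\varepsilon^{-1}\int_0^TI$ of these.
4. It has $d^*-\varepsilon<D+S<d^*$. The expected number of these is at most $KC\varepsilon T$.

Since $C\varepsilon^2\le1$, we obtain
$$\varepsilon\,\mathbb E\Gamma(T)\le K\,\mathbb E\int_0^{T+u}I+\mathbb ER(T)+KT.\tag{1}$$

Let $X^*(t)$ count the early requests, accepted or not, that cover $t$. Let $f(t)$ be the number of units whose most recently started customer is early, plus the number of rejected early requests covering $t$. Then $0\le f-X^*\le I$.

The function $f$ starts at zero, stays nonnegative, and has at most $\Gamma(T)+C+R(T)$ upward jumps in $[0,T]$. Its total variation is at most twice this number. Therefore
$$\int_0^{T-\varepsilon}|X^*(t+\varepsilon)-X^*(t)|\,dt\le2\varepsilon\big(\Gamma(T)+C+R(T)\big)+2\int_0^TI .$$
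No request both starts and ends within time $\varepsilon$. For $t\ge u+v$, the increment of $X^*$ is thus the difference of two independent Poisson variables with equal means of order $C\varepsilon\to\infty$. Its expected absolute value is at least $c\sqrt{C\varepsilon}$.

Taking expectations, using (1) and letting $T\to\infty$ gives $c\sqrt{C\varepsilon}\le K\mathcal W(\pi)+K$. ∎

## 4 Policies with Matching Regret

The policies lend units to the premium customers and fill the remaining capacity with walk-ins. We first arrange that every loan starts soon after it is announced. We then admit walk-ins so that the capacity is nearly exhausted. Finally, we show that with such short notice a best-fit rule can name the units.

### 4.1 The Basic Case: Two-Point Distribution

A *block* serves three independent Poisson streams. The first consists of premium customers with load $\rho C$ and one reservation time $d>0$. The other two, the *regulars* and the *fillers*, consist of walk-ins and have rate $\eta C$ each.

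In the discrete case all service times in the block equal $1$ after rescaling time, so $d$ need not be an integer. We then put $a=1$. In the continuous case walk-in service times are uniform on $[a,v]$, where $1\le a<v$, and we take $a=1$ until Section 4.2. With $\mu$ the mean walk-in service time, the block has
$$N=\lfloor(\rho+\eta\mu/2)C\rfloor\le C$$
units.

We first build a *plan* for streams whose start times begin at $-2C$. Statements about the plan concern times within bounded distance of $[-C,2C]$. We write *whp* for "with probability $1-O(C^{-2})$". For a counting process $\Phi$, $\Phi(J)$ is its number of points in $J$. Let $P$ count premium starts, and let $X(t)$ be the number of premium requests covering $t$.

**Loans.** A *loan* is an interval during which one unit is set aside for premium customers and fillers. Let $L(t)$ be the number of loans covering $t$. If $d\le1$, each premium request is its own loan, so $L=X$. In this case put $w=1$ and $q=0$.

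If $d>1$, put $w=\lceil\sqrt{C\varepsilon}\,\rceil$ and $q=\lceil d\rceil-1$, and keep a buffer of $B(t)\in\{0,\dots,w\}$ idle loans.

- At a premium start, the customer takes a loan from the buffer. If the buffer is empty, a new loan is opened. We call this a *borrowing*.
- At a premium end, the loan joins the buffer. If the buffer is full, the loan ends. We call this a *return*.

Premium customers book in the order of their starts, so all of this is known $d$ time units ahead. Let $U$ count borrowings, and let $V$ count borrowings and returns together.

**Lemma 3.** *For each interval $J$ with $|J|\le1$ there is $\bar V(J)\ge V(J)$, depending only on the premium starts and ends in $J$, such that*
$$\mathbb E e^{\theta\bar V(J)}\le\exp\big(2\theta w+KC|J|(\theta/w+\theta^2)\big),\qquad0<\theta\le1.\tag{2}$$

Taking $\theta=1/w$ shows that $V(J)=O(C/w)$, both in expectation and, whp, for all such $J$ at once. Since $w\to\infty$, for each $\delta>0$ there are also constants $\theta,c>0$ with
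$$\mathbb E e^{\theta(V(J)-\delta C|J|)}\le e^{2w-cC|J|}.\tag{3}$$

**Slots.** A borrowing at $y$ is announced at $y-d$. We extend its loan backwards by $q$ consecutive *slots*, each meant for one filler.

- In the discrete case each slot has length $1+2\sigma$, where $\sigma=K_1\varepsilon$ for a large constant $K_1$.
- In the continuous case the lengths are drawn at the announcement, independently and uniformly from $[1+2\gamma,1+3\gamma]$, where $3\gamma=\min\{v-1,1/(2q)\}$.

**Lemma 4.** *Fillers can be placed on arrival so that the expected total idle time in the slots meeting $[0,C]$ is $O(wC)$.*

For either range of $d$, every loan now starts between $\tau$ and $1$ time units after it is announced, where $\tau\in(0,1/4]$ is a small constant. In particular, $L$ is known $\tau$ ahead.

**Regulars.** Regulars are admitted from time $-C$ on. Let $A$ count those accepted, and let $H(t)$ be the number in service. Let $H_t(y)$ count those accepted before $t$ that cover $y$. A regular arriving at $t$ must pass the test
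$$H_t(y)+L(y)<N\quad\text{for all }y\in[t,t+\tau].\tag{4}$$
In the continuous case this is the only test.

In the discrete case we also keep the starts evenly spread. For a large constant $K_2$, put
$$\nu=N-K_2w,\qquad Y(J)=P(J)+\sum_{i=1}^qU(J+i),$$
$$Z(t)=\nu(t+C)-A(-C,t]-Y(-C,t].$$
A regular arriving at $t$ must also find $Z(t-)>0$, which can be checked at $t$ because $q<d$. In this case test (4) is waived before time $-C+1$.

For later use, call a nonnegative process $e$, determined by the premium stream, *local* if it has the following property. For each interval $J$ with $|J|\le w/C$, there is $\bar e(J)\ge\sup_Je$ that depends only on premium customers starting within bounded distance of $J$ and satisfies $\mathbb E e^{c\bar e(J)/w}\le K$.

**Proposition 2.** *Let $L$ be the buffered loan process above, or let $L=X+e$ with $e$ local, $w=1$ and $q=0$. If $\tau$ is small and $K_2$ is large, then whp $H+L\le N$ on $[0,C+u]$, and*
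$$\mathbb E\int_0^C(N-H(t)-L(t))^+dt=O(wC).$$

**Naming the units.** Loans and accepted regulars are called *tasks*. When a task is announced, *best fit* considers the units whose last task is known to end by its start, and chooses one for which that end is latest. An empty unit has end $-\infty$.

**Lemma 5.** *Let finitely many tasks be announced one at a time. Suppose that whenever a task is announced, its start is known, and every task ending no later than this start has already been announced and has a known end. If no point is covered by more than $N$ tasks, best fit on $N$ units never fails.*

**Proposition 3.** *The block has a committed policy with waste $O(w)$ and a pooled policy with waste $O(1)$.*

*Proof.* We work in independent epochs. Call the beginning of an epoch time $0$, and simulate the arrivals before it as fictitious customers. Run best fit on the tasks that end after $0$ and are announced by time $C$. Treat real arrivals in $[0,C]$ according to the plan, giving each premium customer and each placed filler the unit of its loan. If best fit fails, reject everyone for the rest of the epoch. After time $C$, reject everyone for $u+v$ time units, which empties the block, and begin a new epoch.

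A task announced at $t$ starts by $t+a$. A regular that ends by then has already arrived. The end of a loan is known at least $d$ ahead, and no task starts more than $d$ after its announcement. The first hypothesis of Lemma 5 therefore holds almost surely.

By Proposition 2, whp at most $N$ tasks cover each point of $[0,C+u]$. Any of our tasks that covers an earlier point also covers $0$, and any that covers a later point also covers $C+u$. So whp best fit never fails.

In that event the real system agrees with the plan on $[u+v,C]$. Its idle units are those in the buffer, those idle in slots, and the remaining $N-H-L$. By Lemma 4 and Proposition 2, their expected idle time is $O(wC)$. The two ends of the epoch add expected waste $O(C)$, and so do failures. Dividing by the epoch length gives $O(w)$.

For the pooled policy, take $L=X$, $w=1$ and $q=0$ whatever the value of $d$, and follow the plan for as long as it is feasible. ∎

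### 4.2 The General Case

*Proof of Theorem 1.* Group the premium customers by $D$ in the continuous case and by $(D,S)$ in the discrete case. Give each group a block, using $S$ as the time unit in the discrete case. By Assumptions 1 and 2, independent thinning of the marginal walk-ins supplies regulars and fillers for all blocks if $\eta$ is small. Reject all classes $k>m$.

For small $\eta$, a positive fraction of the units is left, and the remaining marginal load exceeds their number by a constant factor greater than one. Divide these units among the reservation times of the remaining marginal customers, in proportion to load, and accept whenever possible.

Customers with a common reservation time book in the order of their starts. Each part is therefore a time-shifted Erlang loss system, in which commitment is no restriction. Suppose it has $n$ units and load $\ell$. By Erlang's formula for general service times (Sevastyanov 1957), the stationary probability of $i$ idle units is at most $(n/\ell)^i$. Its waste is thus $O(1)$.

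Proposition 3 and Lemma 1 now give the upper bounds. Lemma 1 and Proposition 1 give the lower bounds. ∎

Under the overlap condition we use larger groups: all premium customers in the continuous case, and all those with a given service time in the discrete case. Let $d_1<\dots<d_p$ be the reservation times of a group in the time unit of its block. A customer with reservation time $d_j$ has *level* $j$. In the continuous case take $a=d_1<v$. In both cases $d_1\le a$.

For $j<p$, a positive fraction of level-$j$ customers has $S\ge d_{j+1}-d_j$. Mark some of them independently as *carriers*, at rate $\kappa_jC$, where $\kappa_1>\dots>\kappa_p=0$ are small constants.

For $j\ge2$, a *$j$-opening* is the end of a level-$(j-1)$ carrier or of a level-$j$ non-carrier. A level-$j$ customer starting at $y$ is attached behind the latest unused $j$-opening in $(y-\tau,y]$. The owner of any such opening has booked by time $y-d_j$, so this can be decided on arrival. If there is no such opening, we say that the customer *misses*.

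The attachments form *strings*, each headed by a customer who has level 1 or missed. We use the strings as loans. Then $L=X+e$, where $e(t)$ counts the strings that are between two members at time $t$.

**Lemma 6.** *The process $e$ is local with $w=1$. Whp no customer starting in $[0,C+u]$ misses.*

*Proof of Theorem 2.* Take $2\tau\le d_1$, so that $L$ is known $\tau$ ahead. If $p\ge2$, also take $\tau\le d_2-d_1$. Whether a $j$-opening at $x$ stays unused is known by time $x+\tau-d_j\le x-d_1$. Hence the end of every string is known at least $d_1$ ahead, and so is the end of every regular.

Whp every string starting in $[0,C+u]$ is announced exactly $d_1$ ahead. The first hypothesis of Lemma 5 then holds for tasks starting after $0$. It is vacuous for the others, because only tasks ending after $0$ are used.

By Lemma 6, Proposition 2 applies with $w=1$, and $\mathbb Ee(t)=O(1)$. The proof of Proposition 3 gives waste $O(1)$ in each block. Treating the remaining units as before and using Lemma 1, we get $\Delta^{\rm com}=\Theta(1)$.

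For the last statement, suppose that overlap fails at consecutive values $d<d'$. Then $d+S<d'$ almost surely, so the system has a gap with $d^*=d'$. ∎

### 4.3 Discussions of Our Results

**Relation to the booking profile.** Levi and Shi exploit the downward drift of the booking profile that an arrival sees in the infinite-capacity system. Its mean slope at horizon $x$ is proportional to $-\mathbb P(D\le x<D+S)$. With a gap, the slope for the premium and marginal classes tends to zero as $x\uparrow d^*$. With overlap, the drift supplies a surplus of booked ends to which new requests can be appended.

**Distinction from assign-to-seat models.** With a fixed number of legs, many requests fit a given hole exactly. Here start times form a continuum, even when $D$ and $S$ are integers, and exact fits have probability zero. This is why Lemma 2 yields an unbounded regret.

## 5 Conclusion

Three questions remain open. (a) For several distinct integer service times, a system may have neither a gap nor overlap. We then know only that its regret is between $\Omega(1)$ and $O(\sqrt{\log C})$. (b) At critical load, which Assumption 1 excludes, one may ask for the order of $\Delta^{\rm com}-\Delta^{\rm pool}$. (c) Our policies use that there are finitely many reservation times, and we do not know the rates when these have a density.

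## Appendix

### Proofs of Technical Lemmas

*Proof of Lemma 1.* If $n_k(t)$ class-$k$ customers are in service, revenue accrues at rate $r_m(C-I(t))+\sum_k(r_k-r_m)n_k(t)$. Up to a boundary term $O(C)$, the expected regret on $[0,T]$ is therefore $r_m\mathbb E\int_0^TI$ plus the expected sum of $|r_k-r_m|S$ over the customers counted by $R(T)$. Since $1\le S\le v$, the first claim follows.

For the second, we may assume that $\mathcal W(\pi)\le C/2$. Customers are then accepted at rate at least $C/(2v)$. Put $x=C/(4v\Lambda^2)$. Requests whose end is followed within time $x$ by the start of another request have rate at most $\Lambda^2x=C/(4v)$. So accepted customers whose end is not so followed have rate at least $C/(4v)$.

If $j$ of them end in $(t-x,t]$, nothing starts between the first of these ends and $t$, and hence $I(t)\ge j$. Thus $\mathcal W(\pi)\ge xC/(4v)$, which is a positive constant. ∎

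*Proof of Lemma 2.* Suppose that a customer starting at $y$ is appended at time $t$. Let $z$ be the larger of $t$ and the last end already on the unit, and call $[z,y)$ a *hole*. Holes on a unit are disjoint and have length at most $u$. Every inserted customer lies in a hole of length at least $1$ created before its arrival, and a hole receives at most $u$ customers. It suffices to show that, given the past at its creation, such a hole has expected final idle time at least $c\varepsilon$.

In the discrete case let $x\in[0,1)$ be the fractional part of its length. The idle time equals $x$ plus a nonnegative integer. With probability at least $e^{-\Lambda x}$ no later request starts in $[z,z+x]$, and the integer is then positive. The expected idle time is at least
$$x+e^{-\Lambda x}\ge(1+\log\Lambda)/\Lambda .$$

In the continuous case each insertion splits a vacant interval in two, so at most $2u+1$ vacant intervals ever arise in the hole. If the final idle time is below $x<1$, the last customer inserted matched both endpoints of its vacant interval to within $x$. The (start, end) pairs of future requests have intensity at most $KC$ in the plane. For each vacant interval, given the past at its creation, such a match therefore has probability at most $KCx^2$. Choose $x=cC^{-1/2}$ with $(2u+1)KCx^2\le1/2$. The expected idle time is then at least $x/2$. ∎

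*Proof of Lemma 3.* Almost surely no premium request both starts and ends in $J$. Record a start as $-1$ and an end as $+1$. This gives a Poisson number $n$, of mean at most $KC|J|$, of independent fair signs $\xi_i$. The buffer follows these steps, except that steps out of $\{0,\dots,w\}$ are suppressed and counted by $V$.

Let $B_i$ and $V^0$ be the buffer and the count obtained by starting from $0$ at the beginning of $J$. The distance between this buffer and the true one never increases, and it falls by one whenever exactly one of them suppresses a step. Hence $V(J)\le\bar V(J):=V^0+w$.

Summing the increments of $(B_i-w/2)^2$ gives
$$(w+1)V^0\le n+\frac{w^2}4+\sum_{i\le n}(2B_{i-1}-w)\xi_i .$$
The last sum, divided by $w+1$, is a martingale with increments bounded by $1$. Hence
$$\mathbb E[e^{\theta\bar V(J)}\mid n]\le\exp\big(2\theta w+n(\theta/w+\theta^2/2)\big).$$
Averaging over $n$ proves (2). ∎

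*Proof of Lemma 4.* The borrowings in $[0,C+d]$ create $O(C^2/w)$ slots in expectation, and $C^2\varepsilon/w\le wC$. So it suffices to obtain expected idle time $O(\varepsilon)$ per slot. By the Cauchy–Schwarz inequality, an event of probability $O(C^{-2})$ contributes only $O(C)$ in total.

*Discrete case.* Cut time into cells of length $\sigma$, and link each slot to the first cell it contains. Any filler arriving in that cell fits the slot. The number of slots linked to a cell is at most $\sum_{i\le q}V(J_i)$ for certain intervals $J_i$ of length $\sigma$. By (3) and a Poisson tail bound, there are fewer than $\eta C\sigma/2$ such slots and more than $\eta C\sigma/2$ fillers, except with probability $Ke^{2w-cC\sigma}$. If $K_1$ is large, then whp every slot is filled and has idle time $2\sigma$.

*Continuous case.* Number the slots of a loan backwards from the borrowing. Split the fillers at random into $q$ equal streams, one for each position. Cut time into cells of length $\varepsilon$, and link each slot to the last cell it contains. When a filler arrives, consider the empty slots of its position that have already begun and are linked to the cell in which it ends. Give it the one that began last, and reject it if there is none.

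For a slot beginning at $z$, the fillers for its position and cell arrive during $[z,z+\gamma]$ at rate
$$\omega=\frac{\eta C\varepsilon}{q(v-1)}=\Theta(\sqrt C).$$
Whp each cell is linked to at most $\gamma\omega/4$ slots of each position. For position 1 this follows from (3). For a later position, condition on the borrowings. Whp only $O(C/w)$ of them are near the cell, and their slot ends are independent with densities at most $1/\gamma$. The mean count is $o(\omega)$, and Chernoff's bound applies.

Now condition on the borrowings and on the ends of all slots in one position, and take a slot whose cell satisfies this bound. The beginnings of the slots are independent with densities at most $1/\gamma$. Suppose our slot begins at $z$ and is still empty at $z+x$, where $x\le\gamma$. Then the number $n_1$ of its fillers in $(z,z+x]$ is at most the number $n_2$ of competing slots that began there. This has probability at most
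$$\mathbb E\,2^{n_2-n_1}\le e^{\omega x/4-\omega x/2}=e^{-\omega x/4}.$$
Its expected idle time is at most $2\varepsilon+4/\omega+ve^{-\omega\gamma/4}=O(\varepsilon)$. ∎

*Proof of Lemma 5.* The *spots* are $N$ copies of $-\infty$ and the ends of the tasks assigned so far. A spot is free until a task is placed directly behind it, so each unit has exactly one free spot.

Suppose that best fit fails for the current task. Then all free spots exceed its start. Let $x\le\infty$ be the smallest one, and let $n$ assigned tasks end before $x$. All $N+n$ spots below $x$ are taken. A task that took one of them starts before $x$. Otherwise $x$ was a known free spot at its announcement and would have been preferred.

Let $y<x$ be the latest start among these $N+n$ tasks and the current one. The current task ends after $y$, since otherwise it would have been announced before the task starting at $y$. Thus $N+n+1$ tasks start by $y$ and at most $n$ of them end by $y$. This is a contradiction. ∎

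*Proof of Lemma 6.* Fix $j\ge2$. In a window shorter than $1$, the level-$j$ starts $P_j$ and the $j$-openings $G_j$ are independent Poisson processes. The rate of $G_j$ exceeds that of $P_j$ by $(\kappa_{j-1}-\kappa_j)C$.

Let $e_j(t)$ count the level-$j$ customers that start after $t$ and are attached to openings at or before $t$. Suppose the last of them starts at $y<t+\tau$. All openings in $(t,y]$ were used by other customers starting in $(t,y]$, so $e_j(t)\le P_j(t,y]-G_j(t,y]$. Consequently
$$\sup_{[t,t+1/C]}e_j\le G_j(t,t+1/C]+\sup_{t\le y\le t+1/2}\big(P_j(t,y]-G_j(t,y]\big).$$
The first term is Poisson with bounded mean. The second is at most the maximum of a simple random walk with a fixed downward drift, so it has a geometric tail. Hence $e=\sum_je_j$ is local.

A miss at $y$ requires $P_j(y-\tau,y]>G_j(y-\tau,y]$. Whp this happens for no $y\in[0,C+u]$, by Poisson concentration. ∎

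### Proof of Proposition 2

Let $O$ count the regulars offered. In each case we show that whp
$$A(J)=\eta C|J|/2+o(C)\quad\text{uniformly over }J\subset[-C/2,3C/2],\ |J|\le1.\tag{5}$$
This gives the first claim. Indeed, for $y\in[0,C+u]$, the last acceptance $t\le y$ then lies within $\tau$ of $y$. By (4), $H(y)=H_t(y)+1\le N-L(y)$.

**Discrete case.** We have $L(t)=Y(t-1,t]+e(t)$ with $e$ local. For $q=0$ this is the hypothesis. For the buffered process it holds with $e(t)=B(t)+U(t+q,t+q+2q\sigma]$, which is local by (2) because $C\sigma=O(w^2)$.

Whp $Y(J)=\rho C|J|+o(C)$ uniformly over $|J|\le1$. Also $\nu=(\rho+\eta/2)C+o(C)$. Since $Z(-C)=0$ and $Z>-1$ just after each acceptance, it follows that $Z\ge-o(C)$.

We claim that whp $Z\le\sqrt C$ on $[-C,2C]$. This implies (5). It also gives the bound on idle time, by integrating
$$N-H(t)-L(t)=K_2w+Z(t)-Z(t-1)-e(t).$$

*Step 1: tracing back.* Put $t_1=t$. Given $t_i$, let $x_i$ be the last rejection of a regular in $(-C,t_i]$, or $-C$ if there is none. With $I_i=(x_i,t_i]$,
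$$Z(t_i)\le Z(x_i)+\nu|I_i|-(O+P)(I_i).$$
If $Z(x_i)\le0$, stop. Otherwise $x_i\ge-C+1$ and test (4) failed at some $y_i\in[x_i,x_i+\tau]$. That is,
$$A(y_i-1,x_i]+Y(y_i-1,y_i]+e(y_i)\ge N .$$
With $t_{i+1}=y_i-1$ and $J_i=(x_i,y_i]$, this gives
$$Z(x_i)\le Z(t_{i+1})+Y(J_i)-\nu|J_i|+e(y_i)-K_2w .$$
Since $t_{i+1}\le x_i-3/4$, the procedure stops at some $x_{n+1}$.

*Step 2: discretizing.* Cut time into cells of length $h=1/\lceil C/w\rceil$. Given $n$ and the cell of $t$, the cells of all these points are determined by $2n+1$ nonnegative integers. They are the cell distances from $x_i$ to $t_i$ and from $x_i$ to $y_i$. Call a possible list of these integers a *pattern*.

Let $I_i'$ be the union of the cells strictly between those of $x_i$ and $t_i$. Let $J_i'$ be the union of the cells from that of $x_i$ to that of $y_i$. Let $\bar e_i$ be the local bound on the cell of $y_i$. Since $\nu h\le w$, we get $Z(t)\le\Sigma$, where
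$$\begin{aligned}\Sigma={}&\sum_{i\le n+1}\big(\nu|I_i'|-(O+P)(I_i')\big)+4w(n+1)-K_2wn\\&+\sum_{i\le n}\Big(P(J_i')-\nu|J_i'|+\bar e_i+\sum_{l\le q}\bar V(J_i'+l)\Big).\end{aligned}$$

*Step 3: summing over patterns.* Fix a pattern. The $I_i'$ are disjoint, and so are the $J_i'$. Their counts therefore add up to two Poisson variables. The variables $\bar e_i$ and $\bar V(J_i'+l)$ depend only on customers within bounded distance of the cell of $x_i$, and the $x_i$ are at least $3/4$ apart. Sorting $i$ by its residue modulo a large constant splits these variables into boundedly many families, each with independent members.

Apply Hölder's inequality to the two Poisson variables and the sums over these families. Take $\theta=\theta_0/w$ for a small constant $\theta_0$, and use locality and (2), recalling that $w\to\infty$ if $q\ge1$. Both Poisson terms have drift $-\eta C/2+o(C)$ per unit length. We obtain
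$$\log\mathbb Ee^{\theta\Sigma}\le-\frac{\theta\eta C}4\Big(\sum_i|I_i'|+\sum_i|J_i'|\Big)+\theta_0\big(K(n+1)-K_2n\big),$$
where $K$ and $\theta_0$ do not depend on $K_2$.

Because $\theta Ch\ge\theta_0/2$, the sum over each integer in the pattern is a bounded geometric series. The sum of $\mathbb Ee^{\theta\Sigma}$ over all patterns is thus at most $\sum_nK^{n+1}e^{-\theta_0K_2n}$, which is bounded if $K_2$ is large. So $Z$ exceeds $\sqrt C$ somewhere in a given cell with probability at most $Ke^{-\theta_0\sqrt C/w}$. A union bound over the $O(C^2)$ cells proves the claim.

**Continuous case.** Let $g$ and $\bar G$ be the density and tail of the uniform law on $[a,v]$.

*Step 1: the fluid limit.* Whp, uniformly on $[-C,2C]$ and over $|J|\le1$,
$$L(t)=\rho C+o(C),\qquad O(J)=\eta C|J|+o(C),$$
$$H(t)=\int_{s\le t}\bar G(t-s)\,dA(s)+o(C).$$
The first two statements follow from Poisson concentration, together with Lemma 3 or locality. For the third, note that test (4) ignores the customer's own service time. Given $L$ and the arrival times, the error at a fixed $t$ is therefore a martingale sum, whp of $O(C)$ bounded terms. Azuma's inequality on a grid of mesh $1/C$ gives the statement, since whp $o(C)$ requests start or end between neighboring grid points.

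Take any sequence of sample paths with these properties as $C\to\infty$, and any times $t_C\in[-C/2,3C/2]$. Along a subsequence, $A/C$ centered at $t_C$ converges to a measure on $\mathbb R$ with a density $\alpha\in[0,\eta]$. Moreover, $H/C$ converges locally uniformly to
$$h(t)=\int_{s\le t}\bar G(t-s)\alpha(s)\,ds.$$

By (4), $h\le\eta\mu/2$. On the open set where $h<\eta\mu/2$ all regulars are accepted, so $\alpha=\eta$ and $h'=\alpha-\alpha*g\ge0$ almost everywhere there. A component of this set cannot have a finite left endpoint, because $h$ would equal $\eta\mu/2$ at that point. Nor can it extend to $-\infty$, because then $h=\eta\mu$ on it. Hence $h\equiv\eta\mu/2$ and $\alpha=\alpha*g$.

By the theorem of Choquet and Deny (1960), a bounded solution of $\alpha=\alpha*g$ on $\mathbb R$ is almost everywhere constant when $g$ is a probability density. Thus $\alpha=\eta/2$. This proves (5), and also $H=\eta\mu C/2+o(C)$ on the same range. The process $F$ counting the ends of accepted regulars therefore satisfies (5) as well.

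*Step 2: local fluctuations.* Fix $t\in[0,C]$ and put $W=[t-\tau,t+\tau]$. Say that a process $\Phi$ has *slope* $f$ if
$$\beta_\Phi=\sup_{z\in W}\Big(|\Phi(z)-\Phi(t)-fC(z-t)|-\frac{\eta C}{10}|z-t|\Big)$$
has expectation $O(w)$ on an event that holds whp, uniformly in $t$. We show that $O$, $L$ and $F$ have slopes $\eta$, $0$ and $\eta/2$.

We use the following fact. Suppose $\Phi$ is nondecreasing and, for positive constants $b,\theta,c$, we have $\mathbb Ee^{\theta(\Phi(x)-bCx)}\le e^{Kw-cCx}$ on $[0,\tau]$. Then $\mathbb E\sup_x(\Phi(x)-bCx)^+=O(w)$, by a union bound over a grid of mesh $1/C$. The same holds with the sign reversed. For Poisson processes and for counts of independent points, the hypothesis holds whenever $bC$ is above (respectively below) the mean rate by a constant multiple of $C$.

This handles $O$ and $X$, and the same union bound handles a local $e$. The buffered process $L$ changes only at returns and at loan starts. Returns are covered by (3). Given the borrowings, the nearby loan starts are independent with densities at most $1/\gamma$, and whp there are $o(C)$ of them. So $L$ has slope $0$.

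For $F$, call a regular *interior* if it arrives in $[t+\tau-v,t-\tau-a]$. The ends in $W$ of all other offered regulars form a Poisson process of rate $2\tau\eta C/(v-a)$. This is at most $\eta C/100$ if $\tau$ is small.

Condition on all arrival and service data, except the positions within $W$ of the interior ends that fall in $W$. Decisions on interior regulars inspect only times up to $t-a<t-\tau$, so they are determined. The accepted interior ends in $W$ are therefore independent and uniform. By Step 1, whp their number divided by $2\tau$ is within $\eta C/50$ of $\eta C/2$. Applying the fact to these points, and to the Poisson process that dominates the other ends, shows that $F$ has slope $\eta/2$.

*Step 3: idle capacity.* By (5), whp a regular is rejected in $(t-\tau,t]$. Let $x$ be the last such time. Then $H(x)-F(x,y]+L(y)\ge N$ for some $y\in[x,x+\tau]$. Also $H(t)=H(x)+O(x,t]-F(x,t]$. Writing $p_1=t-x$ and $p_2=y-x$, we get
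$$\begin{aligned}N-H(t)-L(t)&\le F(x,t]-O(x,t]-F(x,y]+L(y)-L(t)\\&\le3\beta_F+\beta_O+\beta_L-\frac{\eta C}2(p_1+p_2)+\frac{\eta C}{10}(5p_1+2p_2)\\&\le3\beta_F+\beta_O+\beta_L .\end{aligned}$$
On the exceptional events the left side is at most $C$. Hence $\mathbb E(N-H(t)-L(t))^+=O(w)$, and integrating over $[0,C]$ completes the proof. ∎
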